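\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{thmtools}
\usepackage{thm-restate}

\title{Total Weighted Completion Time on Many Machines:\\ Tight Parameterized Bounds for Short Jobs or Small Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We consider $P||\sum w_jC_j$, the problem of scheduling $n$ jobs on $m$ identical machines so as to minimize their total weighted completion time, where $m$ is part of the input. The problem is known to be fixed-parameter tractable for any two of the following three parameters: $m$, the largest processing time $p_{\max}$, and the largest weight $w_{\max}$. We settle its complexity for $p_{\max}$ alone and for $w_{\max}$ alone. For either parameter, the problem with numbers in unary is XNLP-complete, and hence W[$t$]-hard for every~$t$. Writing $q=\min\{p_{\max},w_{\max}\}$, we also give an algorithm running in $(mq)^{O(q)}\cdot n+O(n\log n)$ time, and we prove that the exponent must be linear in $q$ under the Exponential Time Hypothesis. When $m$ and the job multiplicities are encoded in binary, the problem is NP-hard already for $q\le 159$. All lower bounds come from one structural result: with weights alone, the optimal schedules can be made to encode the integer solutions of a sparse banded system of linear equations, using processing times that are only linear in the bandwidth.
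\end{abstract}

\section{Introduction}

In many production and computing systems the number of machines is large, while the jobs themselves are simple. A computing cluster may have thousands of identical processors but only a handful of priority levels. A workshop may face orders of widely varying value, each of which takes only a few days. In the first example all weights are small integers, and in the second all processing times are. One would hope that either feature makes it much easier to find a schedule with minimum total waiting cost.

The standard model for these situations is $P||\sum w_jC_j$. The input is a number $m$ of identical machines and a set of jobs $J=\{1,\ldots,n\}$, where job $j$ has a positive integer \emph{processing time}~$p_j$ and a positive integer \emph{weight}~$w_j$. A \emph{schedule} splits $J$ into $m$ sequences, one per machine, and each machine runs its sequence from time $0$ without interruption. This gives job $j$ a \emph{starting time}~$S_j$ and a \emph{completion time} $C_j=S_j+p_j$. We seek a schedule of minimum \emph{cost} $\sum_j w_jC_j$. The decision version asks whether cost at most a given $K$ is attainable. We write $p_{\max}=\max_jp_j$, $w_{\max}=\max_jw_j$, and $P=\sum_jp_j$.

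A sorting rule solves the problem when $m=1$~\cite{Smith}, when $w_{\max}=1$~\cite{CMM}, and when $p_{\max}=1$. The first of these cases has been extended a long way. For constant $m$, Lawler and Moore~\cite{LM} gave an $O(P^{m-1}\cdot n)$ time dynamic program. Hermelin, Koana, and Shabtay~\cite{HKS} obtained a faster algorithm for small $p_{\max}$ and $w_{\max}$, by showing that optimal schedules keep the machine loads close to each other. They asked whether nearly linear time is possible when only one of $p_{\max}$ and $w_{\max}$ is bounded, and what happens when $m$ is unbounded. Together with Bringmann~\cite{BHKS}, they answered the first question for constant $m$ with an $O(\min\{p_{\max},w_{\max}\}^{2m-2}\cdot n)$ time algorithm.

For unbounded $m$ there are good reasons to expect a positive answer too. The bound of~\cite{BHKS} on the load differences is $4p_{\max}^2$, whatever the number of machines. Makespan minimization on any number of machines is fixed-parameter tractable (FPT) for $p_{\max}$~\cite{MW}, meaning that it is solvable in $f(p_{\max})\cdot n^{O(1)}$ time for some computable $f$. And $P||\sum w_jC_j$ itself is FPT for $p_{\max}+w_{\max}$~\cite{KK}. This paper asks whether the two remaining sorting rules extend as well: is $P||\sum w_jC_j$ FPT for $p_{\max}$ alone, or for $w_{\max}$ alone?

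\subsection{Our results}

The answer is negative unless the W-hierarchy collapses to FPT. In fact, the problem is complete for XNLP, a class whose hard problems are hard for every level of that hierarchy (see Section~\ref{sec:prelim}).

\begin{restatable}{theorem}{thmmain}
\label{thm:main}
With all numbers in unary, $P||\sum w_jC_j$ is XNLP-complete when parameterized by $p_{\max}$, and also when parameterized by $w_{\max}$. In particular, for either parameter it is W[$t$]-hard for all $t\ge1$.
\end{restatable}

\noindent The problem is also W[1]-hard for $m$~\cite{KK}. So, unless $\mathrm{FPT}=\mathrm{W}[1]$, it is FPT for a subset of $\{m,p_{\max},w_{\max}\}$ exactly when the subset has at least two elements. Under the Exponential Time Hypothesis (ETH) we obtain a quantitative bound.

\begin{restatable}{theorem}{thmeth}
\label{thm:eth}
Assuming ETH, there is a $\delta>0$ such that, for every sufficiently large constant~$q$, no algorithm solves $P||\sum w_jC_j$ in $O(n^{\delta q})$ time on instances with $p_{\max}\le q$ and $w_{\max}\le\log^5n$. The same holds with the roles of $p_{\max}$ and $w_{\max}$ exchanged.
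\end{restatable}

\noindent Thus, under ETH, the nearly linear time algorithm asked for in~\cite{HKS} does not exist for unbounded~$m$, even if one of the two parameters is a constant and the other is polylogarithmic. We also consider the \emph{high-multiplicity encoding}, which lists each distinct pair $(p_j,w_j)$ once, and gives its number of jobs, as well as $m$, in binary.

\begin{restatable}{theorem}{thmhm}
\label{thm:hm}
In the high-multiplicity encoding, $P||\sum w_jC_j$ is NP-hard when $p_{\max}\le159$ and the weights are in unary, and also when $w_{\max}\le159$ and the processing times are in unary.
\end{restatable}

All three lower bounds rest on a theorem about what optimal schedules can look like. The machine loads do stay within a short window. However, the \emph{number} of machines that have each load in this window can be as large as $m$, and these numbers can serve as the registers of a computer. To make this precise, we use the following notion. For $1\le k\le r$ and $M\ge1$, a \emph{$k$-banded system} with $r$ variables and \emph{range} $M$ has the form
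$$
Ax=b,\qquad x\in\{0,\ldots,M\}^r,
$$
where $A\in\mathbb{Z}^{r\times r}$ and $b\in\mathbb{Z}^r$, we have $A_{c,v}=0$ whenever $|c-v|>k$, and $\sum_c|A_{c,v}|\le3$ for each column~$v$. For a schedule $\sigma$, let $x(\sigma)\in\mathbb{Z}^r$ be the vector whose $v$th entry is the number of jobs with processing time $3$ that start at time $8v$.

\begin{restatable}{theorem}{thmstructure}
\label{thm:structure}
From a $k$-banded system with $r$ variables and range $M$, one can construct an integer $K$ and a $P||\sum w_jC_j$ instance with
$$
p_{\max}\le16k+15,\qquad w_{\max}=O(kr),\qquad m=O(kM),\qquad M\le n=O(krM),
$$
such that no schedule costs less than $K$, and $\{x(\sigma):\sigma\text{ has cost }K\}$ is exactly the set of solutions of the system. The construction takes polynomial time if the instance is written in the high-multiplicity encoding, and logarithmic space if both the system and the instance are written in unary.
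\end{restatable}

\noindent The point is that $p_{\max}$ depends on neither $r$ nor $M$. The difficulty is that the problem has no release dates, deadlines, or precedence constraints with which to keep the parts of a gadget in place. We use the weights for this. We put a price on each unit of machine time, and charge each job for the time it occupies. If the price is a decreasing quadratic function of time, the weight of a job determines where it prefers to run. We then add small bumps to the price. Jobs of length at least $8$ hardly notice them, but a job of length $3$ acquires two preferred positions that do not overlap. These short jobs are the variables of the system, and the longer jobs carry their values to the equations.

Finally, we show that Theorem~\ref{thm:eth} is tight up to the value of $\delta$.

\begin{restatable}{theorem}{thmalgo}
\label{thm:algo}
$P||\sum w_jC_j$ on $m\ge2$ machines can be solved in $(mq)^{O(q)}\cdot n+O(n\log n)$ time, where $q=\min\{p_{\max},w_{\max}\}$.
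\end{restatable}

\noindent The exponent in the algorithm of~\cite{BHKS} is $2m-2$. Identifying those of its states that differ by a permutation of the machines gives an exponent of order $q^2$, which Theorem~\ref{thm:algo} reduces to order~$q$.

\subsection{Related work}

The problem is NP-hard on two machines~\cite{BCS} and strongly NP-hard when $m$ is part of the input~\cite{GJ}. It has a polynomial time approximation scheme~\cite{SW}, and can be solved exactly in $O(2.755^n)$ time~\cite{DDGGW}. Bringmann, D\"urr, and W\k{e}grzycki~\cite{BDW} ruled out $2^{o(n)}P^{m-1-\varepsilon}$ time for constant $m\ge 2$ under the Strong ETH. Their instances, like those in the W[1]-hardness proof for parameter $m$~\cite{KK}, have few machines and long jobs, and store information in the load of each machine. Ours have many machines and short jobs.

Mnich and van Bevern~\cite{MvB} survey the parameterized complexity of scheduling, where $p_{\max}$ is a central parameter. The algorithm of Knop and Kouteck\'y~\cite{KK} for $p_{\max}+w_{\max}$ uses $n$-fold integer programming. Knop \emph{et al.}~\cite{KKLMO} extended this approach to the high-multiplicity encoding, with $p_{\max}$ and the number of job types as parameters. Theorems~\ref{thm:main} and~\ref{thm:hm} show that, under standard assumptions, the second parameter cannot be dropped from either result. Kouteck\'y and Zink~\cite{KZ} proved high-multiplicity hardness results for machines that are not identical.

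Several of our tools are known. Prices on time slots are the dual variables of the time-indexed linear program (see \emph{e.g.}~\cite{DW}), and choosing an objective through complementary slackness is the idea behind inverse optimization~\cite{AO}. Integer programs with a path-like structure are known to be hard: see Bria\'nski \emph{et al.}~\cite{BLPPR}, and the XNLP-completeness of integer multicommodity flow for pathwidth due to Bodlaender \emph{et al.}~\cite{BMOPL}. Section~\ref{sec:lower} derives the form of this hardness that we need by standard means, and the new step is Theorem~\ref{thm:structure}. The exchange argument behind our algorithm is a variant of those of Klein, Polak, and Rohwedder~\cite{KPR} and of Bringmann \emph{et al.}~\cite{BHKS}.

\section{Preliminaries}
\label{sec:prelim}

For an integer $s\ge0$, \emph{slot} $s$ is the time interval $[s,s+1)$. A job $j$ that starts at time $t$ \emph{covers} the slots $t,\ldots,t+p_j-1$. We also call $p_j$ the \emph{length} of $j$, and $w_j/p_j$ its \emph{efficiency}. Logarithms are to base $2$. In Theorem~\ref{thm:algo}, arithmetic operations take unit time.

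Processing times and weights play symmetric roles. This was observed by Hall and Chudak (see~\cite{GW}), and was applied to parallel machines in~\cite{BHKS}.

\begin{lemma}[\cite{BHKS,GW}]
\label{lem:dual}
Exchanging $p_j$ and $w_j$ for every job, and reversing the sequence on every machine, does not change the cost of a schedule.
\end{lemma}

\noindent Indeed, a machine that runs $j_1,\ldots,j_\ell$ in this order contributes $\sum_{a\le a'}p_{j_a}w_{j_{a'}}$ to the cost. Hence it suffices to prove our theorems for $p_{\max}$.

\emph{List scheduling} takes the jobs in a given order and appends each to a machine of currently least load. By induction, any two loads differ by at most $p_{\max}$ after every step. We use the following well-known fact twice.

\begin{lemma}
\label{lem:list}
Let $S_1,\ldots,S_n\ge0$ be integer starting times under which every slot is covered at most $m$ times. List scheduling in non-decreasing order of $S_j$ starts every job $j$ no later than $S_j$.
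\end{lemma}
\begin{proof}
Let $j$ be the first job in the list for which this fails. When $j$ is considered, all $m$ loads exceed~$S_j$. So the last job $i$ of each machine satisfies $S_i\le S_j<S_i+p_i$. Together with $j$, this gives $m+1$ jobs that cover slot $S_j$ under the given starting times, a contradiction. \qed
\end{proof}

The class XNLP~\cite{BGNS,EST} consists of the parameterized problems that a nondeterministic algorithm can decide simultaneously in $f(\kappa)N^{O(1)}$ time and $f(\kappa)\log N$ space, where $N$ is the input length, $\kappa$ is the parameter, and $f$ is computable. XNLP-hardness is preserved by logarithmic space reductions in which the new parameter is bounded by a computable function of the old one, and it implies W[$t$]-hardness for all $t$~\cite{BGNS}.

In \textsc{Chained Multicolored Clique}, the vertex set $V$ of a graph is partitioned into non-empty classes $V_{i,a}$, for $1\le i\le L$ and $1\le a\le\kappa$. We must pick one vertex from each class, so that the vertices picked from distinct classes $V_{i,a}$ and $V_{i',a'}$ are adjacent whenever $|i-i'|\le1$.

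\begin{lemma}[\cite{BGNS}]
\label{lem:cmc}
\textsc{Chained Multicolored Clique} is XNLP-complete when parameterized by~$\kappa$.
\end{lemma}

ETH~\cite{IP} states that, for some $\varepsilon>0$, \textsc{3-SAT} on $\nu$ variables cannot be solved in $O(2^{\varepsilon\nu})$ time.

\section{Structure of Optimal Schedules}
\label{sec:structure}

This section is devoted to the structural result, which we restate.
\thmstructure*
\noindent We first show that weights can enforce certain restrictions on the starting times. We then express a banded system by such restrictions.

\subsection{Blueprints and prices}

\begin{definition}
A \emph{blueprint} consists of positive integers $m$ and $H$ and a set of jobs without weights. Each job $j$ has a length $p_j$ and a set $\mathcal{S}_j\subseteq\{0,\ldots,H-p_j\}$ of \emph{permitted} starting times, and is of one of three kinds:
\begin{itemize}
\item a \emph{fixed} job has $p_j\ge8$ and $\mathcal{S}_j=\{a_j\}$;
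\item a \emph{sliding} job has $p_j\ge8$ and $\mathcal{S}_j=\{a_j,a_j+1\}$;
\item a \emph{jumping} job has $p_j=3$ and $\mathcal{S}_j=\{a_j,a_j+3\}$.
\end{itemize}
Any two jumping jobs $i$ and $j$ must satisfy $a_i=a_j$ or $|a_i-a_j|\ge6$. A \emph{tiling} is a choice of permitted starting times under which each of the slots $0,\ldots,H-1$ is covered exactly $m$ times.
\end{definition}

Fix a blueprint. A slot is a \emph{bump} if it equals $a_j+2$ or $a_j+3$ for some jumping job $j$. Let $\phi_0(s)=(\max\{H-s,0\})^2$, and define the \emph{price} of slot $s$ by
$$
\phi(s)=\begin{cases}\phi_0(s)+7&\text{if $s$ is a bump,}\\ \phi_0(s)&\text{otherwise.}\end{cases}
$$
The price is positive for $s<H$ and zero for $s\ge H$. Once job $j$ has a weight, its \emph{charge} for starting at an integer time $t\ge0$ is
$$
F_j(t)=w_j\cdot t+\sum_{s=t}^{t+p_j-1}\phi(s).
$$
In terms of charges, the cost of a schedule splits into a constant and two non-negative sums.

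\begin{lemma}
\label{lem:price}
Give the jobs any positive weights. Let $F_j^*=\min_{t}F_j(t)$ and
$K=\sum_j(w_jp_j+F_j^*)-m\sum_{s<H}\phi(s)$.
If a schedule covers each slot $s$ exactly $N(s)$ times, then
$$
\sum_jw_jC_j=K+\sum_j\big(F_j(S_j)-F_j^*\big)+\sum_{s<H}\phi(s)\big(m-N(s)\big).
$$
\end{lemma}
\begin{proof}
Summing the charges gives $\sum_jF_j(S_j)=\sum_jw_jS_j+\sum_{s<H}\phi(s)N(s)$. After substituting this and the value of $K$, the right-hand side becomes $\sum_jw_j(S_j+p_j)$. \qed
\end{proof}

\subsection{Choosing the weights}

We next choose the weights so that every job has its least charge precisely at its permitted starting times.

\begin{lemma}
\label{lem:weights}
For each job $j$ of a blueprint there is an integer weight $1\le w_j\le2p_jH$ for which the set of minimizers of $F_j$ is exactly $\mathcal{S}_j$.
\end{lemma}
\begin{proof}
Write $p=p_j$ and $a=a_j$. Let $D(t)=\phi(t)-\phi(t+p)$ and $D_0(t)=\phi_0(t)-\phi_0(t+p)$. Then $|D(t)-D_0(t)|\le7$, and
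\begin{equation}
\label{eq:step}
F_j(t+1)-F_j(t)=w_j-D(t).
\end{equation}
Directly from the definition of $\phi_0$,
\begin{equation}
\label{eq:D0}
D_0(t)=p(2H-2t-p)\ge p^2\ \text{ for }t\le H-p,\qquad D_0(t)\le(p-1)^2\ \text{ for }t>H-p.
\end{equation}

\emph{Fixed and sliding jobs.} Since $a\le H-p$, it follows from~\eqref{eq:D0} that $D_0(t)\ge D_0(a)+2p$ for $t<a$, and that $D_0(t)\le D_0(a)-(2p-1)$ for $t>a$. Replacing $D_0$ by $D$ changes each of these comparisons by at most $14$. As $p\ge8$, we get
$$
D(t)\ge D(a)+2\ \text{ for }t<a,\qquad D(t)\le D(a)-1\ \text{ for }t>a.
$$
For a sliding job set $w_j=D(a)$. The difference~\eqref{eq:step} is then negative for $t<a$, zero for $t=a$, and positive for $t>a$. So the minimizers are $a$ and $a+1$. For a fixed job set $w_j=D(a)+1$. The difference is then negative for $t<a$ and positive for $t\ge a$, so $a$ is the only minimizer. In both cases $1\le p^2-7\le w_j\le p(2H-p)+8\le2pH$.

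\emph{Jumping jobs.} Here $p=3$ and $a+3\le H-3$. Set $w_j=D_0(a+1)=3(2H-2a-5)$, which lies between $21$ and $6H$. Let $G(t)$ be the charge computed with $\phi_0$ in place of $\phi$. By~\eqref{eq:D0},
$$
G(t+1)-G(t)=w_j-D_0(t)=6(t-a-1)\qquad\text{for }t\le H-3,
$$
and this difference is positive for $t>H-3$. This gives the first row of the table below. By the spacing condition on jumping jobs, the only bumps among the slots $a,\ldots,a+5$ are $a+2$ and $a+3$, which gives the second row. Each covered bump adds $7$ to the charge, which gives the third.
$$
\begin{array}{l|cccccc}
\text{starting time }t&\quad t<a\quad&\quad a\quad&\ a+1\ &\ a+2\ &\ a+3\ &\ t>a+3\\ \hline
G(t)-G(a)&\ge12&0&-6&-6&0&\ge12\\
\text{bumps covered}\ &\ge0&1&2&2&1&\ge0\\
F_j(t)-G(a)&\ge12&7&8&8&7&\ge12
\end{array}
$$
Hence the minimizers are $a$ and $a+3$. \qed
\end{proof}

\begin{lemma}
\label{lem:blueprint}
With the weights of Lemma~\ref{lem:weights} and the value $K$ of Lemma~\ref{lem:price}, every schedule on $m$ machines costs at least $K$. The vectors of starting times of the schedules of cost $K$ are exactly the tilings.
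\end{lemma}
\begin{proof}
A schedule has $N(s)\le m$ for all $s$, so every term of the two sums in Lemma~\ref{lem:price} is non-negative. The first sum vanishes iff all starting times are permitted. The second vanishes iff $N(s)=m$ for all $s<H$. Thus every schedule costs at least $K$, with equality iff its starting times form a tiling.

Conversely, let $(S_j)$ be a tiling. The calculation in Lemma~\ref{lem:price} gives $\sum_jw_j(S_j+p_j)=K$. By Lemma~\ref{lem:list}, some schedule starts each job $j$ no later than $S_j$. The weights are positive and this schedule costs at least $K$, so it starts each $j$ exactly at $S_j$. \qed
\end{proof}

\subsection{Variables and equations}

Let $Ax=b$ be a $k$-banded system with $r$ variables and range $M$. We build a blueprint with $H=8(r+k+3)$, beginning with its jumping and sliding jobs.

For each $v\in\{1,\ldots,r\}$, create $M$ jumping jobs with permitted starting times $8v$ and $8v+3$. For $i\in\{0,1,2\}$, call slot $8v+i$ a \emph{left port} of $v$, call slot $8v+3+i$ a \emph{right port} of $v$, and say that these two ports form a \emph{pair}. Each jumping job of $v$ covers either all three left ports or all three right ports. For each row $c\in\{1,\ldots,r\}$, define two \emph{equation slots}
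$$
e_c^+=8(c+k+1)+6,\qquad e_c^-=8(c+k+1)+7.
$$
By their residues modulo $8$, equation slots are not ports.

We assign to each port $u$ an equation slot $e(u)$. For every nonzero entry $A_{c,v}$, reserve $|A_{c,v}|$ of the three pairs of $v$, using each pair at most once. This is possible since $\sum_c|A_{c,v}|\le3$.
\begin{itemize}
\item A pair reserved for $A_{c,v}>0$ has its left port assigned to $e_c^+$ and its right port to $e_c^-$.
\item A pair reserved for $A_{c,v}<0$ has its left port assigned to $e_c^-$ and its right port to $e_c^+$.
\item An unreserved pair of $v$ has both ports assigned to $e_v^+$.
\end{itemize}
For each port $u$, create $M$ sliding jobs of length $e(u)-u$ with permitted starting times $u$ and $u+1$. If a port of $v$ is assigned to a slot of row $c$, then $1\le c+k+1-v\le2k+1$. Therefore
\begin{equation}
\label{eq:length}
9\le e(u)-u\le16k+15.
\end{equation}

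For $x\in\{0,\ldots,M\}^r$, let $y_u(x)=x_v$ if $u$ is a left port of $v$, and let $y_u(x)=M-x_v$ if $u$ is a right port of $v$. Let $\rho(e)$ be the number of right ports assigned to the equation slot $e$. Adding up the contributions of the three kinds of pairs gives, for both choices of sign,
\begin{equation}
\label{eq:sum}
\sum_{u:\,e(u)=e_c^\pm}y_u(x)=M\rho(e_c^\pm)\pm(Ax)_c.
\end{equation}
The left-hand side is non-negative. So if the system has a solution, then
\begin{equation}
\label{eq:b}
-M\rho(e_c^+)\le b_c\le M\rho(e_c^-)\qquad\text{for all }c.
\end{equation}
We may assume that~\eqref{eq:b} holds. Otherwise the system has no solution, and we replace it by the system with the same $k$, $r$ and $M$ whose only nonzero equation is $2x_1=1$. That system has no solution either, and it satisfies~\eqref{eq:b}.

Let $\lambda(s)$ be the number of ports $u$ with $u\le s<e(u)$. The \emph{target} of slot $s$ is
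$$
\tau(s)=\begin{cases}M\lambda(s)+M\rho(s)\pm b_c&\text{if }s=e_c^\pm,\\ M\lambda(s)&\text{otherwise.}\end{cases}
$$

\begin{lemma}
\label{lem:target}
A vector $x\in\{0,\ldots,M\}^r$ satisfies $Ax=b$ iff the jumping and sliding jobs can be given permitted starting times such that $x_v$ jumping jobs start at time $8v$ for each $v$, and each slot $s$ is covered exactly $\tau(s)$ times.
\end{lemma}
\begin{proof}
For each $v$, start $x_v$ of its jumping jobs at $8v$ and the rest at $8v+3$. The jumping jobs then cover each port $u$ exactly $y_u(x)$ times, and cover no other slot.

If all sliding jobs take their earlier starting time, they cover each slot $s$ exactly $M\lambda(s)$ times. Delaying one sliding job of port $u$ removes one unit of coverage from $u$ and adds one to $e(u)$. Suppose that $z_u\in\{0,\ldots,M\}$ jobs of port $u$ are delayed. The total coverage of slot $s$ is then
$$
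\begin{cases}
M\lambda(s)+y_s(x)-z_s&\text{if $s$ is a port,}\\
M\lambda(s)+\sum_{u:\,e(u)=s}z_u&\text{if $s$ is an equation slot,}\\
M\lambda(s)&\text{otherwise.}
\end{cases}
$$
All ports meet their targets iff $z_u=y_u(x)$ for every $u$, and this choice is available since $0\le y_u(x)\le M$. Under this choice, \eqref{eq:sum} shows that $e_c^+$ and $e_c^-$ meet their targets iff $(Ax)_c=b_c$. \qed
\end{proof}

It remains to fill the rest of the machine time with fixed jobs.

\begin{lemma}
\label{lem:fill}
For some $m=O(kM)$, there is a set of fixed jobs with lengths between $8$ and $15$ that covers each slot $s<H$ exactly $m-\tau(s)$ times, and covers no other slot.
\end{lemma}
\begin{proof}
By~\eqref{eq:length}, both $\lambda$ and $\rho$ are $O(k)$. Together with~\eqref{eq:b}, this gives $0\le\tau(s)=O(kM)$ for all~$s$. Also, $\tau$ vanishes on the first eight and the last eight of the slots $0,\ldots,H-1$. Let $\tau_{\max}=\max_s\tau(s)\ge M$, and set $m=9\tau_{\max}$.

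We create one \emph{lane} for each pair $(\alpha,\ell)\in\{0,\ldots,8\}\times\{1,\ldots,\tau_{\max}\}$. The lane consists of the slots $0,\ldots,H-1$, except for those $s$ with $s\equiv\alpha\pmod9$ and $\tau(s)\ge\ell$. Two missing slots are at distance at least $9$, and none is among the first or last eight. So every maximal run of consecutive slots in the lane has length at least $8$. Cut each run into pieces of length $8$ and a last piece of length between $8$ and $15$, and create a fixed job covering each piece. Slot $s$ is missing from exactly $\tau(s)$ of the $m$ lanes, as required. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}

\begin{proof}[of Theorem~\ref{thm:structure}]
The jumping, sliding, and fixed jobs above form a blueprint. By Lemma~\ref{lem:fill}, a choice of permitted starting times is a tiling iff the jumping and sliding jobs cover each slot $s$ exactly $\tau(s)$ times. Choose the weights and $K$ as in Lemma~\ref{lem:blueprint}, so that no schedule costs less than $K$. The jumping jobs are the only jobs of length $3$. Hence, by Lemmas~\ref{lem:blueprint} and~\ref{lem:target}, the vectors $x(\sigma)$ of the schedules of cost $K$ are exactly the solutions of the system.

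We have $p_{\max}\le16k+15$ by~\eqref{eq:length} and Lemma~\ref{lem:fill}. Since $k\le r$, we have $H=O(r)$, and so $w_{\max}\le2p_{\max}H=O(kr)$. There are $rM$ jumping jobs, $6rM$ sliding jobs, and at most $mH/8$ fixed jobs. Thus $M\le n=O(krM)$.

Suppose the system is given in unary. Every number in the construction is then polynomially bounded, and is given by an explicit formula with a constant number of nested sums and maxima (note that $F_j^*=F_j(a_j)$). Each lane can be cut in one scan. So logarithmic space suffices. Now suppose the system is given in binary. The function $\tau$ takes at most $H$ values, so there are at most $9H$ distinct lanes, and their multiplicities are obtained from the differences between consecutive values of $\tau$. The high-multiplicity encoding and $K$ can therefore be computed in polynomial time. \qed
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

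We now use Theorem~\ref{thm:structure} to prove the lower bounds. The plan is to write the run of a program with few registers as a banded system, and to pack many Boolean variables into each register.

\subsection{Register programs}

A \emph{register program} has $R$ registers, each holding a value in $\{0,\ldots,M\}$, with arbitrary initial contents. It is a sequence of instructions of two kinds. The instruction \textbf{guess}~$y$ gives register $y$ an arbitrary new value. The instruction \textbf{assert} states a linear equation on the current values, with coefficients in $\{-1,0,1\}$ and right-hand side $0$ or $1$. The program \emph{succeeds} if the arbitrary values can be chosen so that every assertion holds. We write $y\gets y'$ for \textbf{guess}~$y$ followed by \textbf{assert}~$y=y'$, where $y'$ is another register or the constant $0$.

\begin{lemma}
\label{lem:program}
A program with $R$ registers and $Z\ge1$ instructions can be converted in logarithmic space into an $(R+1)$-banded system with $Z(R+1)$ variables and range $M$ that has a solution iff the program succeeds.
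\end{lemma}
\begin{proof}
For $1\le i\le Z$ and $1\le a\le R$, let $x_{i,a}$ denote the value of register $a$ after instruction~$i$, and place this variable in column $(i-1)(R+1)+a$. The row with the same index holds the equation $x_{i,a}-x_{i-1,a}=0$, unless $i=1$ or instruction $i$ guesses register $a$. If instruction $i$ is an assertion, then row $i(R+1)$ holds its equation on $x_{i,1},\ldots,x_{i,R}$. All other entries of $A$ and $b$ are zero.

The equations say precisely that the $x_{i,a}$ describe a run in which all assertions hold. Each variable occurs in at most three equations, always with coefficient $\pm1$, and every nonzero entry is within distance $R+1$ of the diagonal. \qed
\end{proof}

\subsection{Layered formulas}

A CNF formula is \emph{layered} if its variables are partitioned into layers $X_1,\ldots,X_L$ such that the variables of each clause lie in one layer or in two consecutive layers. We assume that no clause is empty.

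\begin{lemma}
\label{lem:formula}
Let $h,d\ge1$ be given in unary, and let $\Psi$ be a layered formula with $\ell$ occurrences of literals and $L$ layers of at most $hd$ variables each. One can construct in logarithmic space a $(2h+7)$-banded system with $O(h(hL+d\ell))$ variables and range $2^d$ (written in binary) that has a solution iff $\Psi$ is satisfiable. Its right-hand sides are $0$ or $1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:program}, it is enough to give a program with $2h+6$ registers and $O(hL+d\ell)$ instructions, with $M=2^d$. We use two \emph{banks} of $h$ registers each, and six more registers $u,u',u'',z,z',g$. Odd layers use the first bank and even layers use the second. The variables of a layer are identified with distinct positions among the $d$ lowest bits of the $h$ registers of its bank.

To \emph{read} bit number $\beta\in\{0,\ldots,d-1\}$ of a bank register $y$, execute $u\gets y$, followed by $\beta+1$ copies of
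$$
\textbf{guess }u',u'',z,z';\qquad\textbf{assert }u'=u'',\ \ z+z'=1,\ \ u=u'+u''+z;\qquad u\gets u'.
$$
The three assertions hold iff $u'=u''=\lfloor u/2\rfloor$, $z=u\bmod2$, and $z'=1-z$. So at the end $z$ is the desired bit, $z'$ is its negation, and $y$ is unchanged.

To \emph{check} a clause, first execute $g\gets0$. Then, for each literal in turn, read the bit of its variable and execute
$$
\textbf{guess }u,u';\qquad\textbf{assert }u+u'=g+z;\qquad g\gets u,
$$
with $z'$ in place of $z$ if the literal is negated. Finally, \textbf{assert} $g=1$. If all literals are false, then $g$ remains $0$ and the check fails. Otherwise, the check succeeds when $g$ is kept equal to the disjunction of the literals seen so far.

The program begins by guessing the bank of $X_1$. Then, for $i=1,\ldots,L$, it guesses the bank of $X_{i+1}$ (if $i<L$), and checks all clauses whose lowest layer is $X_i$. The values of a layer are guessed once, before any clause uses them, and are overwritten only after all clauses that use them have been checked. Hence the program succeeds iff $\Psi$ is satisfiable. Each literal takes $O(d)$ instructions, and the program can be written down using a constant number of counters. \qed
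\end{proof}

When Theorem~\ref{thm:structure} is applied to this system, the resulting instance has a schedule of cost at most $K$ iff $\Psi$ is satisfiable, and
\begin{equation}
\label{eq:pmax}
p_{\max}\le16(2h+7)+15=32h+127.
\end{equation}

\subsection{Proofs of the lower bounds}

The three theorems correspond to three choices of $h$. In each case we treat $p_{\max}$, and the statement for $w_{\max}$ follows from Lemma~\ref{lem:dual}.

\thmmain*
\begin{proof}
Membership in XNLP is Lemma~\ref{lem:member} below. For hardness, we reduce from \textsc{Chained Multicolored Clique} (Lemma~\ref{lem:cmc}), assuming $|V|\ge2$. Let $h=\kappa$ and $d=\lceil\log|V|\rceil$, and give the vertices distinct $d$-bit names.

Layer $X_i$ has a group of $d$ variables for each class $V_{i,a}$, meant to spell the name of the vertex picked from it. For every class and every $d$-bit string that names no vertex of that class, add a clause forbidding this string in its group. For every two non-adjacent vertices in distinct classes $V_{i,a}$ and $V_{i',a'}$ with $|i-i'|\le1$, add a clause forbidding that both names are spelled by their groups. This formula is layered, and it is satisfiable iff the required vertices exist.

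Now apply Lemma~\ref{lem:formula} and Theorem~\ref{thm:structure}. Since $M=2^d<2|V|$, the system can be written in unary within polynomial size. Every step takes logarithmic space, and so does their composition. By~\eqref{eq:pmax}, the new parameter is at most $32\kappa+127$. \qed
\end{proof}

\thmeth*
\begin{proof}
Let $\varepsilon$ be the constant in ETH, and set $\delta=\varepsilon/65$. Fix $q\ge\max\{316,1/\delta\}$, and let $h=\lfloor(q-127)/32\rfloor\ge q/64$. Hidden constants in this proof may depend on $q$.

A 3-CNF formula on $\nu$ variables has $O(\nu^3)$ distinct clauses, and is layered with a single layer. Apply Lemma~\ref{lem:formula} with $d=\lceil\nu/h\rceil$ to get a system with $O(\nu^4)$ variables, and then apply Theorem~\ref{thm:structure}. The instance has $p_{\max}\le q$ by~\eqref{eq:pmax}, as well as $w_{\max}=O(\nu^4)$ and
$$
2^{\nu/h}\le n\le2^{64\nu/q}\cdot\nu^{O(1)}.
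$$
The lower bound on $n$ shows that $w_{\max}\le\log^5n$ for all large $\nu$. As $1/q\le\delta$, the jobs can be listed one by one in $2^{64\delta\nu}\nu^{O(1)}$ time. An $O(n^{\delta q})$ time algorithm would then decide the formula in total time $2^{64\delta\nu}\nu^{O(1)}=O(2^{\varepsilon\nu})$, contradicting ETH. \qed
\end{proof}

\thmhm*
\begin{proof}
Given a 3-CNF formula on $\nu$ variables, apply Lemma~\ref{lem:formula} with $h=1$ and $d=\nu$. Theorem~\ref{thm:structure} then yields an equivalent high-multiplicity instance in polynomial time. Its weights are $\nu^{O(1)}$, and $p_{\max}\le159$ by~\eqref{eq:pmax}. \qed
\end{proof}

\section{Dynamic Programming Algorithm}
\label{sec:algo}

We turn to the matching upper bound.
\thmalgo*
\noindent By Lemma~\ref{lem:dual} we may assume that $q=p_{\max}$, and we use only that all lengths are at most $q$. Number the jobs in non-increasing order of efficiency, and let $\mu_j=(p_1+\cdots+p_j)/m$. The algorithms of~\cite{BHKS,HKS,LM} add jobs in this order. We add them in order of starting time instead, which keeps all loads within $q$ of each other. In return we must remember which jobs have been used, and we show that $q$ counters of small range are enough for this.

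\subsection{A bound on the starting times}

A bound of the following kind is also implied by~\cite{BHKS}. We give a short proof of the version we need.

\begin{lemma}
\label{lem:close}
Some optimal schedule has $|S_j-\mu_j|\le2q^2$ for all $j$, and has $S_i\le S_j$ whenever $i<j$ and $p_i=p_j$.
\end{lemma}
\begin{proof}
Replace each weight $w_j$ by $w_j+\eta(n-j)p_j$ with $\eta>0$, so that the efficiencies become strictly decreasing. Take an optimal schedule for these weights. There are finitely many schedules, so for small enough $\eta$ it is also optimal for the original weights.

Three properties follow from simple exchanges. Each machine runs its jobs in order of index, as otherwise swapping two adjacent jobs lowers the cost. If $i<j$ and $p_i=p_j$ then $S_i\le S_j$, as otherwise swapping $i$ and $j$ lowers the cost. And all machines are busy until time $\max_jS_j$, as otherwise a job that starts last could start earlier on another machine.

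We claim that $C_i\le S_j+2q^2$ for all $i<j$. Suppose not. Then $i$ and $j$ are on different machines. Since $C_i>q^2$, there is a block $B$ of $q$ consecutive jobs ending with $i$. Its jobs have indices at most~$i$, and start no earlier than $C_i-q^2>S_j+q^2$. In particular $S_i>S_j+q^2$. The machine of $j$ is busy until $S_i$, so there is a block $B'$ of $q$ consecutive jobs beginning with $j$. Its jobs have indices at least $j$, and complete by time $S_j+q^2$.

The blocks contain non-empty consecutive sub-blocks of equal total length. To see this, take a block whose total length is not larger than that of the other. Match each of its $q+1$ prefixes, including the empty one, with the shortest prefix of the other block that is at least as long. The excess lies in $\{0,\ldots,q-1\}$, so two prefixes have the same excess. The jobs between these two prefixes, and the jobs between their matches, form the sub-blocks. Now swap the two sub-blocks. No other job moves. The sub-block of $B$ is strictly heavier, since its jobs are more efficient, and it advances by exactly the amount by which the other is delayed. This lowers the cost, which proves the claim.

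By the claim, the jobs $1,\ldots,j$ all complete by time $S_j+2q^2$, so $\mu_j\le S_j+2q^2$. Also, no job with index above $j$ starts before $S_j-2q^2$, although all machines are busy until then. So $\mu_j\ge S_j-2q^2$. \qed
\end{proof}

Call an ordering of $J$ \emph{regular} if jobs of equal length appear in it in order of index. Let $\Delta=4mq^2+1$.

\begin{lemma}
\label{lem:order}
There is a regular ordering for which list scheduling is optimal, and in which the set $J_i$ of the first $i$ jobs satisfies $\{1,\ldots,i-\Delta\}\subseteq J_i\subseteq\{1,\ldots,i+\Delta\}$ for all $1\le i\le n$.
\end{lemma}
\begin{proof}
Order the jobs by their starting times in the schedule of Lemma~\ref{lem:close}, breaking ties by index. This ordering is regular, and list scheduling is optimal for it by Lemma~\ref{lem:list}. Let $t$ be the starting time of its $i$th job. Then $J_i$ contains every $j$ with $\mu_j<t-2q^2$, and no $j$ with $\mu_j>t+2q^2$. Consecutive values $\mu_j$ differ by at least $1/m$, so at most $\Delta$ jobs fall in neither category. Thus $\{1,\ldots,i'\}\subseteq J_i\subseteq\{1,\ldots,i'+\Delta\}$ for some $i'$. Since $|J_i|=i$, we have $i-\Delta\le i'\le i$. \qed
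\end{proof}

\subsection{Dynamic program}

A \emph{state} is a vector $\xi=(n_1,\ldots,n_q;\,m_0,\ldots,m_q)$ that describes list scheduling after a prefix of a regular ordering. Here $n_a$ is the number of jobs of length $a$ scheduled so far, and $m_a$ is the number of machines whose load exceeds the least load by exactly $a$. The least load itself equals
$$
t(\xi)=\frac1m\sum_{a=1}^qa\,(n_a-m_a).
$$
In the initial state $\xi_0$ we have $m_0=m$, and all other entries are zero.

Suppose that some job of length $a$ is still unscheduled in $\xi$. By regularity, the next such job is the $(n_a+1)$th job of length $a$ in order of index, which we denote by $j(\xi,a)$. It would complete at time $t(\xi)+a$. The resulting state $\xi\oplus a$ is obtained by increasing $n_a$ and $m_a$ by one, decreasing $m_0$ by one, and then shifting $(m_0,\ldots,m_q)$ to the left, filling with zeros, until $m_0>0$. We set $T[\xi_0]=0$ and
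$$
T[\xi']=\min_{\xi,a:\ \xi\oplus a=\xi'}\Big\{T[\xi]+w_{j(\xi,a)}\cdot\big(t(\xi)+a\big)\Big\}.
$$

Sequences of $n$ transitions from $\xi_0$ correspond to regular orderings, and the sum of the terms along such a sequence is the cost of the resulting schedule. The \emph{level} of a state is $i=\sum_an_a$. At level $i$, we keep only the states in which each $n_a$ differs by at most $\Delta$ from the number of jobs of length $a$ in $\{1,\ldots,i\}$. All states visited by the ordering of Lemma~\ref{lem:order} are kept. Hence the smallest entry at level $n$ is the optimal cost, and an optimal schedule is found by tracing back.

\subsection{Time and space complexity}

Sorting the jobs takes $O(n\log n)$ time. Each level has at most $(2\Delta+1)^q(m+1)^{q+1}=(mq)^{O(q)}$ states. Each state has at most $q$ outgoing transitions, and each of these is evaluated in $O(q)$ time. Filling the table level by level therefore takes $(mq)^{O(q)}\cdot n$ time, and Theorem~\ref{thm:algo} follows.

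The same states supply the remaining part of Theorem~\ref{thm:main}.

\begin{lemma}
\label{lem:member}
With all numbers in unary, $P||\sum w_jC_j$ parameterized by $p_{\max}$ belongs to XNLP.
\end{lemma}
\begin{proof}
Let $N$ be the input length, and use the states above with $q=p_{\max}$. Starting from $\xi_0$, guess $n$ transitions, keeping only the current state and the cost so far. Accept if the final cost is at most~$K$. This requires $O(p_{\max})$ numbers of $O(\log N)$ bits each. The weight of $j(\xi,a)$ is the $(n_a+1)$th largest weight among the jobs of length $a$, which can be found in logarithmic space by counting. The running time is polynomial, and correctness follows from Lemma~\ref{lem:order}. \qed
\end{proof}

\section{Discussion}

On a fixed number of machines, bounding either the processing times or the weights makes total weighted completion time solvable in nearly linear time~\cite{BHKS}. On arbitrarily many machines, such a bound $q$ still gives polynomial time, but under ETH the degree of the polynomial must grow linearly with $q$. Stronger bounds on load differences cannot change this, because the hardness lies in how many machines have each load.

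Some questions remain. We made no attempt to optimize the constant $159$ in Theorem~\ref{thm:hm}, and it would be interesting to find the smallest $p_{\max}$ for which the high-multiplicity problem is NP-hard. Our bounds determine the exponent only up to a constant factor, which might be pinned down under a stronger hypothesis. Finally, the problem is FPT for $p_{\max}+w_{\max}$, and we do not know the best possible dependence on this pair.

\end{document}
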